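# When Convexity Lifts the Curse: Testing Constant Returns to Scale without Sample Splitting under a Smooth Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests of constant returns to scale based on central limit theorems for mean DEA scores split the sample at random. Their standard errors are of order $n^{-2/d}$ when the number $d$ of inputs and outputs is large. This paper determines how small a departure from constant returns can be detected. The frontier is convex but need not be smooth, and the hypothesis concerns a window interior to the range of the data. The unknown sampling density is bounded away from zero and Hölder of order $\beta>d(d-2)/(d+2)$.

For $d\ge4$, the minimax separation rate in mean scale inefficiency is $n^{-1/4-3/(2d)}$. For $d=3$, the same holds up to a factor $(\log n)^{1/4}$. The upper bound is attained without splitting the sample, by a test that also detects every fixed convex direction of departure at the rate $n^{-1/2-1/d}$. The exponent of the separation rate tends to zero with $d$ if convexity is required only at each fixed scale, or if the smoothness of the density is held fixed.

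## 1 Introduction

Whether a technology has constant returns to scale (CRS) is one of the first questions in an efficiency study. The answer decides whether firms can gain by growing or shrinking, and which data envelopment analysis (DEA) estimator should be used.

Kneip, Simar and Wilson (2013), hereafter KSW, developed central limit theorems for mean efficiency scores with such tests in view. The resulting test (Kneip et al., 2016) compares a mean of variable-returns (VRS) scores with a mean of CRS scores. It has two drawbacks. The means must come from disjoint random subsamples, since otherwise their difference is degenerate at the root-$n$ scale. And with $d>5$ inputs and outputs, the bias forces the standard error up to order $n^{-2/d}$. This looks like the usual curse of dimensionality.

This paper shows that neither drawback is inherent in the problem when the sampling density is smooth enough. The reason is a rigidity of convex technologies. If returns to scale vary with the mix of inputs and outputs, the frontier must bend in the direction of scale. The bending always has the same sign, so it survives averaging. As a result, CRS is equivalent to the vanishing of two linear functionals of the frontier. Near the null hypothesis, both can be estimated faster than root-$n$ in every dimension.

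The results assume a convex frontier, an interior window, and a positive density of Hölder order $\beta>d(d-2)/(d+2)$. They involve the rates

$$\rho_n=n^{-\frac14-\frac{3}{2d}},\qquad \sigma_n=n^{-\frac12-\frac1d}.\tag{1.1}$$

A test computed from the undivided sample detects all convex technologies whose mean scale inefficiency exceeds a multiple of $\rho_n$. No test improves on this order when $d\ge4$, or by more than $(\log n)^{1/4}$ when $d=3$. Along any fixed convex direction, the same test detects departures of order $\sigma_n$. The exponents of $1/n$ compare as follows.

| $d$ | 3 | 4 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|---|
| Standard error of the KSW means under CRS | 0.5 | 0.5 | 0.5 | 0.333 | 0.2 | 0.1 |
| All convex alternatives, $\rho_n$ | 0.75 | 0.625 | 0.55 | 0.5 | 0.4 | 0.325 |
| Fixed directions, $\sigma_n$ | 0.833 | 0.75 | 0.7 | 0.667 | 0.6 | 0.55 |

The two sets of assumptions are not nested. KSW require three derivatives of the frontier and one of the density. No derivative of the frontier is required here, but for $d\ge4$ the density must be smoother. Section 5 shows that smoothness growing linearly in $d$ is unavoidable.

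Section 2 sets out the model and reviews earlier work. Section 3 proves the rigidity inequality. Section 4 presents the test, and Section 5 gives the lower bounds. The longer proofs are collected in Section 6, and Section 7 concludes.

## 2 Returns to Scale and the DEA Estimator

Let $\Psi$ be a convex production set with freely disposable inputs $x\in\mathbb R^p_+$ and outputs $y\in\mathbb R^q_+$. Put $d=p+q\ge3$ and $k=d-2$. As in Theorem 3.2 of KSW, divide by the first output, but now retain its reciprocal as a coordinate:

$$v=\frac{x^1}{y^1},\qquad w=\frac{(x^2,\dots,x^p,y^2,\dots,y^q)}{y^1}\in\mathbb R^k,\qquad t=\frac1{y^1}.\tag{2.1}$$

This map is projective, so it preserves convex sets and convex hulls. Write $u=(w,t)$. The production set becomes $\{v\ge g(u)\}$ with $g$ convex. Rescaling a firm changes only $t$, so CRS means that $g$ does not depend on $t$.

After an affine change of each coordinate, let the window of interest be $\Omega=[0,1]^{d-1}$. Fix a margin $b>0$ and let $\Omega^+=[-b,1+b]^{d-1}$.

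**Assumption 2.1.** *The frontier $g:\Omega^+\to[1,2]$ is convex and continuous.*

**Assumption 2.2.** *The observations $Z_i=(U_i,V_i)$, $i=1,\dots,n$, are iid. On the box $\Omega^+\times[1,3]$ their distribution has density $f(u,v)\mathbf 1\{v\ge g(u)\}$. The function $f$ is defined on the whole box, is at least $1/L$, and has Hölder norm of order $\beta$ at most $L$.*

The Hölder norm includes the supremum norm. Outside the box the distribution is unrestricted, and observations there are not used. Let $\mathcal P$ be the class of distributions satisfying both assumptions, and let $\mathcal D=\{(u,v):u\in\Omega^+,\ g(u)\le v\le3\}$.

Departure from CRS is measured by the mean scale inefficiency

$$\Delta=\int_\Omega\Big(g(w,t)-\min_{0\le s\le1}g(w,s)\Big)\,dw\,dt.\tag{2.2}$$

This is the average saving in the first input, per unit of the first output, from moving to the best scale in the window. When $p=1$, it has the same order as the difference between mean VRS and CRS Farrell efficiencies for the part of the technology over the window. The null class is $\mathcal P_0=\{P\in\mathcal P:\Delta=0\}$.

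The frontier is estimated by the convex-hull form of VRS-DEA,

$$\widehat g(u)=\min\Big\{\sum\pi_iV_i:\ \sum\pi_iU_i=u,\ \sum\pi_i=1,\ \pi_i\ge0\Big\}.\tag{2.3}$$

The sums run over observations in the box, and $\widehat g(u)=3$ if the program is infeasible. Thus $g\le\widehat g\le3$. Firm $i$ is *efficient* if $V_i$ is smaller than the value of (2.3) at $U_i$ computed without that firm. Let $\mathcal E$ denote the set of efficient firms.

Earlier tests of CRS include those of Banker (1996), the bootstrap and subsampling tests of Simar and Wilson (2002, 2011), and the permutation tests of Rønn-Nielsen et al. (2019). Simar and Wilson (2020) reduce the arbitrariness of the split-sample test by combining many splits. We know of no earlier minimax analysis of the problem.

The bias correction below counts efficient firms. This idea goes back to Efron (1965), and was developed for boundary functionals by Baldin and Reiß (2016), Reiß and Selk (2017), and Last and Molchanov (2022). Chi-square tests and random-sign priors are standard in minimax testing (Ingster and Suslina, 2003). In Gaussian models, Wei et al. (2019) show how a cone constraint can let a linear statistic improve on a chi-square statistic.

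## 3 Two Contrasts Characterize Constant Returns

Let $\psi_1(u)=2t-1$ and $\psi_2(u)=6t^2-6t+1$ on $\Omega$, and let both vanish elsewhere. Put $\psi=(\psi_1,\psi_2)^\top$ and

$$a=(a_1,a_2)^\top=\int_\Omega g\psi.$$

For $1/h$ an integer, partition $[0,1]^k$ into cubes of side $h$. A *cell* $Q$ is such a cube times $[0,1]$. Put $a_Q=\int_Qg\psi_1$.

**Theorem 3.1.** *Under Assumption 2.1, $a_2\ge0$ and*

$$\Delta\le3\sum_Q|a_Q|+16a_2+6kh\sqrt{a_2/b}.\tag{3.1}$$

*In particular, $\Delta=0$ if and only if $a_1=a_2=0$.*

**Proof.** By mollification and passage to the limit, we may take $g$ smooth. Let $A_j(w)=\int_0^1g\psi_j\,dt$. Integration by parts gives

$$A_1=\int_0^1t(1-t)\,g_t\,dt,\qquad A_2=\frac12\int_0^1t^2(1-t)^2g_{tt}\,dt\ge0.$$

Fix $w$ and write $g(w,t)=g(w,\tfrac12)+s(t-\tfrac12)+R(t)$, where $s=g_t(w,\frac12)$. Then $R\ge0$ and

$$\int_0^1R\,dt=\frac12\int_0^1\min(t,1-t)^2g_{tt}\,dt\le4A_2.\tag{3.2}$$

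Since $A_1=s/6+\int R\psi_1\,dt$, we have $|s|\le6|A_1|+24A_2$. Hence

$$\int_0^1g\,dt-\min_tg\le\frac{|s|}2+\int_0^1R\,dt\le3|A_1|+16A_2.\tag{3.3}$$

Let the subscript $j$ denote differentiation in $w^j$. Joint convexity gives $g_{tj}^2\le g_{tt}g_{jj}$. Also $|g_j|\le1/b$ on $\Omega$, so $\int_\Omega g_{jj}\le2/b$. By the Cauchy–Schwarz inequality,

$$\int|\partial_jA_1|\,dw\le\Big(\int_\Omega t^2(1-t)^2g_{tt}\Big)^{1/2}\Big(\int_\Omega g_{jj}\Big)^{1/2}\le2\sqrt{a_2/b}.$$

The $L^1$ Poincaré inequality on each cube gives $\int|A_1|\le\sum_Q|a_Q|+h\sum_j\int|\partial_jA_1|$. Integrating (3.3) now proves (3.1).

Taking $h=1$ shows that $a=0$ implies $\Delta=0$. The converse holds because $\psi_1$ and $\psi_2$ integrate to zero in $t$. ∎

## 4 The Test and Its Asymptotic Properties

From now on, let $h=1/\lceil n^{1/d}\rceil$, and let $N=h^{-k}$ be the number of cells. Then

$$N\asymp n^{1-2/d},\qquad\sigma_n\asymp\sqrt N/n,\qquad\rho_n\asymp N^{3/4}/n\asymp h\sqrt{\sigma_n}.\tag{4.1}$$

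**Assumption 4.1.** $\beta>d(d-2)/(d+2)$.

This allows a bandwidth $\lambda=n^{-\gamma}$ with

$$\frac{d-2}{2d\beta}<\gamma<\frac{d+2}{2d^2}.\tag{4.2}$$

Let $K$ be a bounded kernel supported on $[-1,1]^{d-1}\times[1,2]$, with integral one and vanishing moments of degrees $1,\dots,\lfloor\beta\rfloor$. The density at an efficient firm is estimated from the firms just inside the frontier:

$$\widehat f_i=\max\Big\{\frac1{\log n},\ \frac1{n\lambda^d\log n}\sum_jK\Big(\frac{U_j-U_i}\lambda,\frac{V_j-V_i}{\lambda\log n}\Big)\Big\}.\tag{4.3}$$

Unless stated otherwise, sums over $i$ now run over efficient firms with $U_i\in\Omega$, and $i\in Q$ means that also $U_i\in Q$. The bias-corrected contrasts are

$$\widehat a=\int_\Omega\widehat g\psi-\frac1n\sum_i\frac{\psi(U_i)}{\widehat f_i},\qquad\widehat a_Q=\int_Q\widehat g\psi_1-\frac1n\sum_{i\in Q}\frac{\psi_1(U_i)}{\widehat f_i}.$$

Define also

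$$\widehat\Sigma=\frac1{n^2}\Big(\sum_i\frac{\psi(U_i)\psi(U_i)^\top}{\widehat f_i^{\,2}}+\frac N{\log n}I_2\Big),\qquad\widehat S=\sum_Q(n\widehat a_Q)^2-\sum_i\frac{\psi_1(U_i)^2}{\widehat f_i^{\,2}}.$$

The second term of $\widehat\Sigma$ guards against flat frontiers, which have few efficient firms. The statistic $\widehat S$ estimates $S=\sum_Q(na_Q)^2$.

**Theorem 4.1.** *Let Assumption 4.1 hold. Consider a sequence of distributions in $\mathcal P$ for which $a_2=O(n^{-2/d})$ and $g(w,t)-\kappa\|w\|^2$ is convex, with $\kappa>0$ fixed. Then*

$$\widehat\Sigma^{-1/2}(\widehat a-a)\xrightarrow{\mathcal L}\mathcal N(0,I_2).$$

*With probability tending to one, the eigenvalues of $\widehat\Sigma$ lie between two positive multiples of $\sigma_n^2$.*

The condition on $a_2$ covers the null hypothesis and local alternatives. The curvature condition plays the role of Assumption 3.5 of KSW. It is not needed for the validity of the test.

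Given $\alpha\in(0,1)$ and a sequence $\omega_n\ge1$, reject CRS when

$$\widehat a^\top\widehat\Sigma^{-1}\widehat a>\chi^2_{2,1-\alpha}\qquad\text{or}\qquad\widehat S>\omega_n\sqrt N.\tag{4.4}$$

The decision involves no randomization and does not depend on the order of the observations.

**Theorem 4.2.** *Let Assumption 4.1 hold.*

*(i) There is a constant $C$ such that, uniformly over $\mathcal P_0$, the test (4.4) rejects with probability at most $\alpha+C\omega_n^{-2}+o(1)$.*

*(ii) For every $\epsilon>0$ there is a constant $C_\epsilon$ such that the test rejects with probability at least $1-\epsilon-o(1)$, uniformly over all $P\in\mathcal P$ satisfying*

$$\Delta\ge C_\epsilon\sqrt{\omega_n}\,\rho_n\qquad\text{or}\qquad\|a\|\ge C_\epsilon\sigma_n.$$

A large constant $\omega_n$, with $\alpha/2$ in place of $\alpha$, gives asymptotic level $\alpha$ and separation of order $\rho_n$. If instead $\omega_n\to\infty$ slowly, no unknown constant is needed. The null rejection probability then tends to exactly $\alpha$ under the curvature condition of Theorem 4.1.

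For fixed directions, let $g=(1-\eta_n)g_0+\eta_ng_1$. Here $g_0$ and $g_1$ satisfy Assumption 2.1, $g_0$ has CRS on $\Omega$, and $g_1$ does not. By Theorem 3.1, $a$ is $\eta_n$ times a nonzero vector. The power therefore tends to one whenever $\eta_n/\sigma_n\to\infty$.

## 5 Lower Bounds

Call a rate $r_n$ *undetectable* for a quantity $T$ if the following holds. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, every test satisfies

$$\sup_{\Delta=0}\Pr(\text{reject})+\sup_{T\ge cr_n}\Pr(\text{accept})\ge1-\epsilon.$$

The suprema are over $\mathcal P$ unless stated otherwise. In this section $\beta>0$ is arbitrary, and $L$ is sufficiently large in terms of $d$ and $b$.

**Theorem 5.1.** *(i) The rate $\rho_n$ is undetectable for $\Delta$ when $d\ge4$. When $d=3$, the rate $\rho_n(\log n)^{-1/4}$ is undetectable for $\Delta$.*

*(ii) The rate $\sigma_n$ is undetectable for $\|a\|$ for every $d\ge3$.*

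*Both statements remain true for uniform distributions on $\mathcal D$ and frontiers with uniformly bounded second derivatives.*

The next result shows that both main assumptions are needed to escape the curse of dimensionality.

**Theorem 5.2.** *(i) Suppose that joint convexity of $g$ is replaced by convexity of $g(\cdot,t)$ for each $t$. Then $n^{-4/(d+2)}$ is undetectable for $\Delta$, even for uniform distributions and frontiers with uniformly bounded second derivatives.*

*(ii) In the class $\mathcal P$, the rate $n^{-4(1+\beta)/(d+2)}$ is undetectable for $\Delta$.*

By (ii), the rate $\rho_n$ cannot be attained unless $\beta\ge(d+2)(d+6)/(16d)-1$.

## 6 Mathematical Details

The constants $c,C>0$ may change from line to line. They do not depend on $n$, $g$ or $f$, and stochastic orders are uniform in the same sense. Lebesgue measure is written $|\cdot|$, and $n$ is taken large.

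We use the Mecke formula and two further facts about Poisson processes (Last and Penrose, 2018, Chapters 4, 18 and 19). Let $F$ be a bounded functional, and let $D_zF$ be its change when a point $z$ is added. For finite intensities $\mu$ and $\mu_r=(1-r)\mu_0+r\mu_1$,

$$\operatorname{Var}F\le\int E(D_zF)^2\mu(z)\,dz,\qquad\frac d{dr}E_rF=\int E_r(D_zF)\,(\mu_1-\mu_0)(z)\,dz.\tag{6.1}$$

We also use three facts about a convex body $B\subset\mathbb R^j$ (Schneider, 2014):

- $|B-B|\le C_j|B|$.
- If $B=-B$, its polar body satisfies $|B||B^\circ|\ge c_j$.
- If $l$ is the length of the longest chord of $B$ in some direction, and $\bar B$ is the projection of $B$ along that direction, then

$$l|\bar B|/j\le|B|\le l|\bar B|.\tag{6.2}$$

### 6.1 Reduction to a Poisson sample

In Lemmas 6.1–6.6, the sample is a Poisson process with intensity $nf$ on $\mathcal D$. Except in Lemma 6.6, $f$ may be any measurable function between $1/(2L)$ and $2L$.

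Put $\Omega_s=[-sb,1+sb]^{d-1}$ and $\delta_n=n^{-1/d}\log n$. Assumption 2.1 makes $g$ uniformly Lipschitz on $\Omega_{3/4}$. Since $\gamma<1/d$, the ratio $\delta_n/\lambda$ decays polynomially.

**Lemma 6.1.** *With probability $1-O(n^{-10})$, the following hold.*

*(a) $\widehat g\le g+\delta_n$ on $\Omega_{1/2}$, even if only points with $v\le g(u)+\delta_n$ are used in (2.3).*

*(b) Each cube of side $4\lambda$ centered in $\Omega$ contains $U_i$ for at most $Cn\lambda^{d-1}\delta_n$ efficient firms.*

*(c) Each half-space containing no sample point meets $\mathcal D$ in volume at most $\bar v=C(\log n)/n$.*

**Proof.** Partition $\Omega_{3/4}$ into cubes of side about $c\delta_n$. Over each cube, the layer $\{g\le v\le g+\delta_n/2\}$ is empty with probability at most $\exp(-c'\log^dn)$. If no layer is empty, each $u\in\Omega_{1/2}$ has such a point in every orthant around it, at distance at most $Cc\delta_n$. The convex hull of their projections contains $u$. The Lipschitz property gives (a) for small $c$.

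Under (a), efficient firms over $\Omega_{1/2}$ lie in $\{g\le v\le g+\delta_n\}$. Chernoff's bound on a grid of cubes of side $\lambda$ then gives (b), since $n\lambda^{d-1}\delta_n$ grows polynomially. Statement (c) is the $\varepsilon$-net theorem for half-spaces (Haussler and Welzl, 1987). ∎

Let $\mathcal R=\{(u,v)\in\mathcal D:v\le g(u)+3\lambda\log n\}$. Compute the envelope from the points in $\mathcal R$ alone, and suppose that it satisfies (a).

Let $\ell$ be a supporting affine function of this envelope at $u\in\Omega_{1/4}$. The concave function $\ell-g$ is nonnegative at $u$ and at most $\delta_n$ on $\Omega_{1/2}$. It is therefore at most $C\delta_n$ on $\Omega^+$. So $\ell$ lies below all points outside $\mathcal R$, and those points do not affect $\widehat g$ on $\Omega_{1/4}$. The kernels in (4.3) are also supported in $\mathcal R$. On this event, all the statistics of Section 4 depend only on the points in $\mathcal R$.

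The region $\mathcal R$ has probability $\pi=O(\lambda\log n)$. The binomial law with parameters $(n,\pi)$ is within total variation distance $\pi$ of the Poisson law with mean $n\pi$. Hence the iid and Poisson samples can be coupled to agree on $\mathcal R$ with probability $1-o(1)$. It suffices to prove Theorems 4.1 and 4.2 for the Poisson sample.

### 6.2 The DEA error near constant returns

KSW observed that VRS-DEA converges at the faster rate $n^{-2/d}$ under CRS. We need a mean-square version that holds for nonsmooth frontiers and near the null. It rests on an inequality of Hardy–Hilbert type; related operators on convex domains are studied by Bampouras and Perfekt (2026).

**Lemma 6.2.** *Let $\phi:[-b,1+b]^k\to[1,2]$ be convex and continuous, and let $0<e\le2$. Let $\mathcal S(w)$ be the set of $z$ such that $w\pm z$ lie in the domain and $\phi(w+z)+\phi(w-z)-2\phi(w)\le e$. Then*

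$$\int_{[0,1]^k}|\mathcal S(w)|^{-2}\,dw\le Ce^{-k}.$$

**Proof.** For any continuous $\phi$ on a cube, let $R[\phi]$ be the set of pairs $(w,\xi)$ such that $w$ minimizes $\phi(w)-\xi\cdot w$ up to an error $e$. We first show that the integral operator with kernel $\mathbf 1_{R[\phi]}$ has $L^2$ norm at most $(32e)^{k/2}$.

Let $k=1$. By monotone convergence, we may restrict $\xi$ to a compact interval. Any two pairs in $R[\phi]$ satisfy

$$(w-w')(\xi-\xi')\ge-2e.\tag{6.3}$$

Let $I(w)$ and $J(\xi)$ be the measures of the sections of $R[\phi]$ at $w$ and at $\xi$. Suppose that $w$ belongs to the section at $\xi$ and that $I(w)>s$. Then $(w,\xi')\in R[\phi]$ for some $\xi'$ with $|\xi'-\xi|>s/2$. By (6.3), $w$ is within $4e/s$ of the largest or the smallest point of the section at $\xi$. Hence

$$\int\mathbf 1_{R[\phi]}(w,\xi)\,I(w)^{1/2}dw\le\int_0^\infty\min\{J(\xi),8e/r^2\}\,dr=\sqrt{32e}\,J(\xi)^{1/2}.$$

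The same holds with the variables exchanged. Schur's test gives the bound $\sqrt{32e}$.

For $k>1$, write $w=(w^1,\bar w)$ and $\xi=(\xi^1,\bar\xi)$. Put $\phi_{\xi^1}(\bar w)=\min_{w^1}\{\phi(w)-\xi^1w^1\}$. If $(w,\xi)\in R[\phi]$, then

$$(\bar w,\bar\xi)\in R[\phi_{\xi^1}]\qquad\text{and}\qquad(w^1,\xi^1)\in R[\phi(\cdot,\bar w)].$$

The operator is thus dominated by a composition of two operators. The first acts on $\bar\xi$ for each fixed $\xi^1$, and the second acts on $\xi^1$ for each fixed $\bar w$. Induction and Fubini's theorem give the claimed norm.

Return to the given $\phi$, and let $B(w)$ be the section of $R[\phi]$ at $w\in[0,1]^k$. It is a convex body inside the ball of radius $3/b$. Applying the operator to the indicator of that ball gives

$$\int_{[0,1]^k}|B(w)|^2dw\le Ce^k.\tag{6.4}$$

Let $\xi_0$ be a subgradient at $w$. Put $\widetilde\phi(z)=\phi(w+z)-\phi(w)-\xi_0\cdot z$, with value $+\infty$ outside the domain. If $z\notin\mathcal S(w)$, then $\widetilde\phi(z)>e/2$ after possibly replacing $z$ by $-z$. By separation, there is $\xi$ with $\xi\cdot z>e/2$ and $\xi\cdot z'\le e/2$ whenever $\widetilde\phi(z')\le e/2$. Convexity then gives $\xi\cdot z'\le\max\{e/2,\widetilde\phi(z')\}$ for all $z'$. So both $\xi_0$ and $\xi_0+\xi$ belong to $B(w)$.

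It follows that $\mathcal S(w)\supset(e/2)(B(w)-B(w))^\circ$. Therefore $|\mathcal S(w)|\ge ce^k/|B(w)|$, and (6.4) completes the proof. ∎

**Lemma 6.3.** *Let $m_Q=n\int_Q(\widehat g-g)$ and $m=\sum_Qm_Q$. Then*

$$E\sum_Qm_Q^2\le C(N+n^2a_2^2),\qquad Em^2\le C(N+na_2)^2.$$

**Proof.** For $u=(w,t)\in\Omega$, put $\tau=\frac12\min(t,1-t)$ and

$$\Gamma(u)=g(w,t+\tau)+g(w,t-\tau)-2g(w,t).$$

With $R$ as in (3.2), $\Gamma\le R(t+\tau)+R(t-\tau)$. The maps $t\mapsto t\pm\tau$ are bijections of $[0,1]$ with slopes at least $1/2$. Thus $\int_\Omega\Gamma\le16a_2$.

Fix $e\in(0,2]$. Take $\mathcal S(w)$ from Lemma 6.2 with $\phi=g(\cdot,t)$, and let

$$B=u+\tfrac12\mathcal S(w)\times[-\tau/2,\tau/2].$$

By convexity, the second difference of $g$ at $u$ toward any point of $B$ is at most $(e+\Gamma(u))/2$. If $\ell$ supports $g$ at $u$, then $g\le\ell+(e+\Gamma(u))/2$ on $B$.

Consider the sample points over $B$ with $v\le g+e/2$. If $u$ lies in the convex hull of their projections, then $\widehat g(u)\le g(u)+e+\Gamma(u)$. These projections contain a homogeneous Poisson process on $B$ with mean $\mu\ge cne\tau|\mathcal S(w)|$.

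The set $B$ is symmetric about $u$. By Wendel (1962), the hull of $j\ge1$ uniform points in $B$ misses $u$ with probability

$$2^{1-j}\sum_{l=0}^{d-2}\binom{j-1}l\le C(3/4)^j.$$

So $X=(\widehat g-g-\Gamma)_+$ satisfies $\Pr(X(u)>e)\le C\exp(-\mu/4)\le C\mu^{-2}$. Lemma 6.2 gives

$$\int\Pr(X(w,t)>e)\,dw\le\min\{1,\ C(n\tau)^{-2}e^{-d}\}.$$

Since $X\le2$ and $d>2$, it follows that $E\int X(w,t)^2dw\le C(n\tau)^{-4/d}$. The Minkowski and Cauchy–Schwarz inequalities now give

$$\Big(E\sum_Q\Big(n\int_QX\Big)^2\Big)^{1/2}\le Cnh^{k/2}\int_0^1(n\tau)^{-2/d}dt\le C\sqrt N.$$

Both assertions follow from $\widehat g-g\le X+\Gamma$. ∎

### 6.3 A likelihood identity and its consequences

Let $G=\{(u,v)\in\mathcal D:v<\widehat g(u)\}$. This set is determined by the efficient firms. For a bounded function $\varphi$ on $\mathcal D$, put

$$M(\varphi)=\sum_{i\in\mathcal E}\varphi(Z_i)-n\int_G\varphi f.$$

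Almost surely, a subset of the sample equals $\mathcal E$ exactly when two conditions hold: each of its points is efficient within the subset, and no other point lies in the region $G$ that it determines. The Mecke formula shows that the law of $\mathcal E$ has density

$$\prod_{i\in\mathcal E}nf(Z_i)\,\exp\Big(-n\int_Gf\Big)$$

with respect to a measure not depending on $f$. Given $\mathcal E$, the other points form a Poisson process with intensity $nf$ on $\mathcal D\setminus G$. These are standard properties of stopping sets (Zuyev, 1999; Last and Molchanov, 2022, Theorem 3.2).

Replacing $f$ by $f(1+\varphi)$, where $\sup|\varphi|<1$, therefore multiplies the law of $\mathcal E$ by

$$\prod_{i\in\mathcal E}\big(1+\varphi(Z_i)\big)\exp\Big(-n\int_G\varphi f\Big).\tag{6.5}$$

In particular, (6.5) has expectation one.

Write $M_Q=M(\psi_1\mathbf 1_Q/f)$, and let $\nu_Q$ be the number of efficient firms over $Q$. Put

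$$H_Q=M_Q^2-\sum_{i\in Q}\psi_1(U_i)^2/f(Z_i)^2.$$

**Lemma 6.4.** *We have $EM(\varphi)=0$ and $EM(\varphi)^2=nE\int_G\varphi^2f$. The $H_Q$ are centered and uncorrelated, and*

$$E\big(\nu_Q^2+M_Q^4+H_Q^2\big)\le C(1+Em_Q^2).$$

**Proof.** Replace $\varphi$ by $s\varphi$ in (6.5) and expand in $s$. Termwise integration is valid because the number of points is Poisson and $|G|$ is bounded. Write $M=M(\varphi)$ and $P_j=\sum_{\mathcal E}\varphi(Z_i)^j$. The coefficients of $s$, $s^2$ and $s^4$ give

$$EM=0,\qquad E(M^2-P_2)=0,\qquad E(M^4-6M^2P_2+3P_2^2+8MP_3-6P_4)=0.$$

The first identity, applied to $\varphi^2$, evaluates $EP_2$. This proves the variance formula.

For distinct cells, use $\varphi=(s\mathbf 1_Q+s'\mathbf 1_{Q'})\psi_1/f$. Then (6.5) factorizes, and the coefficient of $s^2s'^2$ gives $EH_QH_{Q'}=0$.

The third identity gives

$$EM_Q^4\le CE(M_Q^2\nu_Q+\nu_Q)\le\tfrac12EM_Q^4+CE\nu_Q^2.$$

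The variance formula with $\varphi=\mathbf 1_Q$ gives $E\nu_Q^2\le C(Em_Q+Em_Q^2)$. Finally, $H_Q^2\le C(M_Q^4+\nu_Q^2)$. ∎

**Lemma 6.5.** *Suppose that $na_2=O(N)$. Let $F=n\int_G\varphi$, where $|\varphi|\le C$ and $\varphi$ vanishes for $u\notin\Omega$. Then*

$$\operatorname{Var}F\le CN^{2-1/d}\log^2n.$$

*Replacing $f$ by another function $f_1$ between $1/(2L)$ and $2L$ changes $EF$ by at most $C\|f_1-f\|_\infty N\log n$.*

**Proof.** Since $|F|\le Cn$, the exceptional event of Lemma 6.1 is negligible in (6.1). We work on its complement.

For $u\in\Omega$, let $e(u)=\widehat g(u)-g(u)$. Let $\mathcal C_u$ be the part of $\mathcal D$ strictly below the supporting plane of $\widehat g$ at $u$, which is unique for almost every $u$. This convex set has volume at most $\bar v$. Adding a point outside $\mathcal C_u$ leaves $\widehat g(u)$ unchanged. Therefore

$$|D_zF|\le Cn\int_\Omega e(u)\mathbf 1\{z\in\mathcal C_u\}\,du.\tag{6.6}$$

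It follows that $n\int|D_zF|\,dz\le Cm\log n$. Lemma 6.3 and (6.1) give the assertion about $EF$.

Fix $\eta\in(0,1)$. For points with $e(u),e(u')>0$, write $u\sim u'$ if $|\mathcal C_u\cap\mathcal C_{u'}|\ge\eta\bar v$. In that case, (6.2) shows that in every direction the longest chord of $\mathcal C_{u'}$ is at most $d/\eta$ times that of the intersection. Hence

$$\mathcal C_{u'}-\mathcal C_{u'}\subset C\eta^{-1}(\mathcal C_u-\mathcal C_u).$$

Let $\bar{\mathcal C}_u$ be the projection of $\mathcal C_u$ along the $v$-axis. The two sets intersect, so $u'-u\in C\eta^{-1}(\bar{\mathcal C}_u-\bar{\mathcal C}_u)$. Also $\mathcal C_u$ has a vertical chord of length $e(u)$, so $|\bar{\mathcal C}_u|\le d\bar v/e(u)$. Thus

$$|\{u':u'\sim u\}|\le C\eta^{1-d}\bar v/e(u).$$

Use $2e(u)e(u')\le e(u)^2+e(u')^2$ on the pairs with $u\sim u'$. Then (6.6) gives

$$n\int(D_zF)^2dz\le Cn^3\iint e(u)e(u')\,|\mathcal C_u\cap\mathcal C_{u'}|\,du\,du'\le C\eta m^2\log n+C\eta^{1-d}m\log^2n.$$

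Take expectations and choose $\eta=N^{-1/d}$. ∎

### 6.4 The effect of estimating the density

Let $\zeta_i=1/\widehat f_i-1/f(Z_i)$. Let $\mathcal G$ be the event that $\widehat g\le g+\delta_n$ on $\Omega_{1/2}$ and that Lemma 6.1(b) holds. This event is determined by $\mathcal E$, and its probability tends to one.

**Lemma 6.6.** *Under Assumptions 2.2 and 4.1, there is $\iota>0$ such that the following hold on $\mathcal G$, for any coefficients $c_i$ determined by $\mathcal E$:*

$$E(\zeta_i^2\mid\mathcal E)\le n^{-\iota}N^{-1/2},$$

$$E\Big(\Big|\sum_ic_i\zeta_i\Big|\ \Big|\ \mathcal E\Big)\le n^{-\iota}\Big(N^{-1/2}\sum_i|c_i|+\Big(\sum_ic_i^2\Big)^{1/2}\Big).$$

**Proof.** Let $e_i$ be the error of the kernel estimator in (4.3) before truncation. On $\mathcal G$, we have $\widehat g(u)\le V_i+C\lambda$ whenever $\|u-U_i\|_\infty\le\lambda$. The kernel at $Z_i$ is therefore supported in $\mathcal D$, strictly above $\widehat g$.

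Given $\mathcal E$, the points in this support are Poisson with intensity $nf$. So $e_i$ has conditional mean $O(b_n)$ and conditional variance $O(v_n)$, where

$$b_n=(\lambda\log n)^\beta,\qquad v_n=(n\lambda^d)^{-1}.$$

Two errors are conditionally independent unless $\|U_i-U_j\|_\infty\le2\lambda$. By Lemma 6.1(b),

$$\operatorname{Var}\Big(\sum_ic_ie_i\ \Big|\ \mathcal E\Big)\le Cv_n\,n\lambda^{d-1}\delta_n\sum_ic_i^2=C\frac{\delta_n}\lambda\sum_ic_i^2.$$

Treating $e_i\ge-f(Z_i)/2$ and $e_i<-f(Z_i)/2$ separately gives

$$|\zeta_i|\le C|e_i|\log n,\qquad|\zeta_i+e_i/f(Z_i)^2|\le Ce_i^2\log n.$$

By (4.2), each of $b_n\sqrt N$, $v_n\sqrt N$ and $\delta_n/\lambda$ decays polynomially. Both bounds follow. ∎

### 6.5 Proofs of Theorems 4.1 and 4.2

Let $\mathbf M=M(\psi/f)\in\mathbb R^2$ and $Y_Q=\sum_{i\in Q}\psi_1(U_i)\zeta_i$. Since $\int_G\psi=\int_\Omega(\widehat g-g)\psi$, we have the exact identities

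$$n(\widehat a-a)=-\mathbf M-\sum_i\psi(U_i)\zeta_i,\qquad n(\widehat a_Q-a_Q)=-M_Q-Y_Q.\tag{6.7}$$

*Step 1: the limit law of the contrasts.* Consider any sequence in $\mathcal P$ with $na_2=O(N)$. Define

$$\Lambda=n\int_G\frac{\psi\psi^\top}f,\qquad\bar\Lambda=E\Lambda,\qquad\mathbf B=\Big(\bar\Lambda+\frac N{\log n}I_2\Big)^{-1/2}.$$

Pass to a subsequence along which $\mathbf B\bar\Lambda\mathbf B\to\Xi$. Then $0\le\Xi\le I_2$.

Fix $s\in\mathbb R^2$, and put $\varphi=s^\top\mathbf B\psi/f$. Then $\|\varphi\|_\infty=O(\sqrt{\log n/N})$. Let $\Pr_s$ and $E_s$ refer to the intensity $nf\exp(\varphi)$, and let

$$\mathcal F=\{\|\Lambda-\bar\Lambda\|\le N^{1-1/(4d)}\}.$$

By Lemma 6.5, $\Pr_s(\mathcal F)\to1$. The likelihood ratio (6.5) gives

$$E\big[\exp(s^\top\mathbf B\mathbf M)\mathbf 1_{\mathcal F}\big]=E_s\Big[\exp\Big(n\int_G(e^\varphi-1-\varphi)f\Big)\mathbf 1_{\mathcal F}\Big].$$

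The exponent on the right is $\frac12s^\top\mathbf B\Lambda\mathbf Bs\,(1+O(\|\varphi\|_\infty))$. It converges to $\frac12s^\top\Xi s$ uniformly on $\mathcal F$. Convergence of moment generating functions gives $\mathbf B\mathbf M\xrightarrow{\mathcal L}\mathcal N(0,\Xi)$.

By Lemmas 6.3 and 6.4, there are $O_P(N)$ efficient firms over $\Omega$. Lemma 6.6 then gives $\sum_i\psi(U_i)\zeta_i=O_P(n^{-\iota}\sqrt N)$.

Next, $\sum_i\psi\psi^\top/f^2=\Lambda+O_P(\sqrt N)$ by Lemma 6.4. Replacing $f$ by $\widehat f_i$ changes this sum by $O_P(N^{3/4})$, by Lemma 6.6. Since $\Pr(\mathcal F)\to1$, it follows that $\mathbf B(n^2\widehat\Sigma)\mathbf B\to I_2$ in probability. Consequently,

$$(\widehat a-a)^\top\widehat\Sigma^{-1}(\widehat a-a)\xrightarrow{\mathcal L}\|\mathcal N(0,\Xi)\|^2,\tag{6.8}$$

and the limit is stochastically no larger than $\chi^2_2$.

*Step 2: Theorem 4.1.* Suppose also that $g-\kappa\|w\|^2$ is convex. If $\ell$ supports $g$ at $u\in\Omega$, the region $\{g\le v<\ell+n^{-2/d}\}$ has volume $O(n^{-2/d}n^{-k/d})=O(1/n)$. It is empty with probability bounded away from zero. Hence $E(\widehat g-g)(u)\ge cn^{-2/d}$.

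Together with Lemma 6.3, this gives $cNI_2\le\bar\Lambda\le CNI_2$. Thus $\Xi=I_2$ along every subsequence, and $n^2\widehat\Sigma=\bar\Lambda+o_P(N)$. Step 1 proves Theorem 4.1.

*Step 3: the quadratic statistic.* Suppose that $na_2=O(\sqrt N)$. Lemmas 6.3 and 6.4 give

$$\sum_QE\big(m_Q^2+\nu_Q^2+M_Q^4+H_Q^2\big)=O(N).\tag{6.9}$$

By (6.7),

$$\widehat S=S+\sum_QH_Q-2\sum_Qna_Q(M_Q+Y_Q)+\Big[\sum_Q(Y_Q^2+2M_QY_Q)-\sum_i\psi_1(U_i)^2\Big(\zeta_i^2+\frac{2\zeta_i}{f(Z_i)}\Big)\Big].$$

The first bound of Lemma 6.6 shows that $\sum_QY_Q^2$ and $\sum_i\zeta_i^2$ have conditional means at most $n^{-\iota}N^{-1/2}\sum_Q\nu_Q^2$. Both are therefore $o_P(\sqrt N)$.

The rest of the bracket has the form $\sum_ic_i\zeta_i$, with $|c_i|\le C(1+|M_Q|)$ for $i\in Q$. By (6.9), $\sum_i(|c_i|+c_i^2)=O_P(N)$. So the whole bracket is $o_P(\sqrt N)$.

By Lemma 6.4 and (6.9), $\sum_Qna_QM_Q$ is centered with variance at most $CS\max_QEm_Q\le CS\sqrt N$. By Cauchy–Schwarz, $\sum_Qna_QY_Q=\sqrt S\,o_P(N^{1/4})$. Hence

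$$\widehat S=S+\sum_QH_Q+O_P(N^{1/4}\sqrt S)+o_P(\sqrt N),\qquad E\Big(\sum_QH_Q\Big)^2=O(N).\tag{6.10}$$

*Step 4: level.* Under the null, $a=0$ and $S=0$. Since (6.8) applies along a subsequence of every sequence in $\mathcal P_0$, the first event in (4.4) has probability at most $\alpha+o(1)$, uniformly. By (6.10) and Chebyshev's inequality, the second has probability at most $C\omega_n^{-2}+o(1)$.

*Step 5: power.* For any $P\in\mathcal P$, put $x=n\|a\|$. Lemmas 6.3, 6.4 and 6.6 give

$$n\|\widehat a-a\|=O_P(\sqrt{N+x})+x\,o_P(1),\qquad\operatorname{tr}(n^2\widehat\Sigma)=O_P(N+x).$$

Also $\widehat a^\top\widehat\Sigma^{-1}\widehat a\ge\|\widehat a\|^2/\operatorname{tr}\widehat\Sigma$. If $\|a\|\ge C_1\sigma_n$, then $(N+x)/x^2\le C/C_1^2+o(1)$. For $C_1$ large enough, the first event in (4.4) thus has probability at least $1-\epsilon-o(1)$.

Fix this $C_1$. Suppose now that $\|a\|<C_1\sigma_n$ and $\Delta\ge C_2\sqrt{\omega_n}\,\rho_n$. By (4.1), the last two terms of (3.1) are $O(\rho_n)$. For large $C_2$, Theorem 3.1 gives $\sum_Q|a_Q|\ge\Delta/6$. Therefore

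$$S\ge\frac1N\Big(n\sum_Q|a_Q|\Big)^2\ge cC_2^2\,\omega_n\sqrt N.$$

Step 3 applies. For large $C_2$, (6.10) gives $\widehat S\ge S/2>\omega_n\sqrt N$ with probability at least $1-\epsilon-o(1)$. This proves Theorem 4.2. ∎

### 6.6 Proof of Theorem 5.1

Let the observations be uniform on $\mathcal D$. A Poisson process with intensity $4n$ on $\mathcal D$ has at least $n$ points with probability tending to one. It can therefore reproduce the iid sample. It suffices to find priors on the null and the alternative whose Poisson mixtures are close in total variation.

*The frontiers.* Let $g_0(w)=3/2+c\sum_j\exp(\pm w^j)$ with $c$ small, using minus signs for inputs and plus signs for outputs. Its Hessian is at least $2\kappa I_k$ for some $\kappa>0$.

In each cube of side $h$, let $z\in[0,1]^k$ be the rescaled coordinate, and put $\chi(z)=\prod_j(z^j(1-z^j))^4$. Over this cube, for all $t\in[-b,1+b]$, set

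$$g=g_0+c_0h^2\chi(z)\{\vartheta_0+\vartheta\cdot z+q_s(t)\},\qquad q_s(t)=st+s^2t^2.\tag{6.11}$$

Elsewhere set $g=g_0$. The parameters $(\vartheta_0,\vartheta)\in[-1,1]^{k+1}$ and $s$ are drawn independently for different cubes. Under the null, $s=0$. Under the alternative, $s=\pm\eta$ with equal probabilities, where $\eta\to0$.

For small $c_0$, the function $g$ has bounded continuous second derivatives, and its Hessian in $w$ is at least $\kappa I_k$. Since $\|\nabla\chi\|^2\le C\chi$,

$$\|\nabla_wg_t\|^2\le Cc_0^2h^2\chi s^2\le2\kappa c_0h^2\chi s^2=\kappa g_{tt}.$$

Thus $g$ is jointly convex. Every alternative has $\Delta\ge ch^2\eta$.

These frontiers also respect free disposability. In the original variables, the input requirement defined by $g_0$ is strictly monotone in each argument on the box, and the perturbations vanish in $C^1$. The supremum of the tangent planes extends each frontier to a convex, freely disposable technology, which is a cone when $s=0$.

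*The likelihood in one cube.* Use the vertical coordinate $r=(v-g_0)/(c_0h^2\chi)$. Only points with $|r|\le k+3$ carry information. As reference law, take the Poisson process on this whole region. In the coordinates $(z,t,r)$ its intensity is $\mu\chi(z)$, where $\mu=4c_0nh^d\asymp1$. Write $E_*$ for its expectation.

The likelihood of (6.11) is a constant times

$$\exp\Big(\mu\iint\chi\,\{\vartheta_0+\vartheta\cdot z+q_s\}\,dz\,dt\Big)\mathbf 1\{\vartheta_0\le x_s(\vartheta)\},$$

where

$$x_s(\vartheta)=\min_i\{r_i-\vartheta\cdot z_i-q_s(t_i)\}.$$

Here $i$ runs over all points of the region, and the minimum is $+\infty$ if there are none.

Give $(\vartheta_0,\vartheta)$ a prior density proportional to

$$(1-\vartheta_0^2)^{k+3}\exp\Big(-\mu\iint\chi\,\{\vartheta_0+\vartheta\cdot z\}\,dz\,dt\Big),$$

independently of $s$. The mixed likelihood is then

$$\mathcal L_s=A(s)\int_{[-1,1]^k}\Pi(x_s(\vartheta))\,d\vartheta,\qquad\Pi(x)=\int_{-\infty}^x(1-r^2)_+^{k+3}dr.$$

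The factor $A(s)$ is deterministic, bounded above and away from zero, and has two bounded derivatives.

Let $\tau$ be the smaller of $1$ and the maximum of $(1+x_s(\vartheta))_+$ over $\vartheta$ and $s\in\{0,\pm\eta\}$. The function $x_s$ is $\sqrt k$-Lipschitz in $\vartheta$. For one of the three values of $s$, we therefore have $1+x_s\ge\tau/2$ on a set of measure at least $c\tau^k$. On that set $\Pi(x_s)\ge c\tau^{k+4}$, so

$$\mathcal L_0+\mathcal L_\eta+\mathcal L_{-\eta}\ge c\tau^{2k+4}.\tag{6.12}$$

On the range spanned by the three values $x_s(\vartheta)$, each of $\Pi$, $|\Pi'|$ and $|\Pi''|$ is at most $C\tau^{k+2}$.

*The second difference.* Suppose the region contains a point. Then $|x_{\pm\eta}-x_0|\le C\eta$. If one point attains all three minima, then also $|x_\eta+x_{-\eta}-2x_0|\le C\eta^2$. Otherwise some pair $i\ne j$ satisfies

$$|r_i-r_j-\vartheta\cdot(z_i-z_j)|\le C\eta.$$

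For a given pair, the set of such $\vartheta$ has measure at most

$$X_{ij}=\frac{C\eta}{\eta+\|z_i-z_j\|}\,\mathbf 1\big\{|r_i-r_j|\le C(\eta+\|z_i-z_j\|)\big\}.$$

Put $X=\sum_{i\ne j}X_{ij}$. Taylor's formula gives

$$|\mathcal L_\eta+\mathcal L_{-\eta}-2\mathcal L_0|\le C\tau^{k+2}(\eta^2+\eta X).\tag{6.13}$$

This also holds when there are no points, since then only $A(s)$ varies.

The integral of $X_{ij}$ over either point is at most $C\eta$. The Mecke formula, applied to terms involving two, three and four distinct points, gives

$$E_*X^2\le C\eta^2+C\eta^2\int_{[-1,1]^k}\frac{dz}{\eta+\|z\|}\le C\eta^2l_\eta.$$

Here $l_\eta=1$ if $k\ge2$, and $l_\eta=\log(1/\eta)$ if $k=1$.

Let $\bar{\mathcal L}=(\mathcal L_\eta+\mathcal L_{-\eta})/2$. By (6.12) and (6.13), the squared Hellinger distance in one cube is at most

$$E_*\frac{(\bar{\mathcal L}-\mathcal L_0)^2}{\bar{\mathcal L}+\mathcal L_0}\le CE_*(\eta^2+\eta X)^2\le C\eta^4l_\eta,$$

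with $0/0=0$.

The cubes are independent, so the total variation distance between the mixtures is at most $C(N\eta^4l_\eta)^{1/2}$. It is as small as desired for $\eta=cN^{-1/4}$ when $k\ge2$, and for $\eta=c(N\log n)^{-1/4}$ when $k=1$. Since $h^2N^{-1/4}\asymp\rho_n$, part (i) follows.

For (ii), replace $q_s$ under the alternative by $\eta^2t^2$. The frontier remains convex, and $a_2\ge ch^2\eta^2$. The minimum $x_0$ now moves by $O(\eta^2)$, so the likelihood moves by $O(\tau^{k+2}\eta^2)$. The squared Hellinger distance per cube is thus $O(\eta^4)$ for every $k$. Take $\eta=cN^{-1/4}$, and note that $h^2N^{-1/2}\asymp\sigma_n$. ∎

### 6.7 Proof of Theorem 5.2

Consider two mixtures of Poisson processes with the same mean intensity, in which every total intensity is at most $\mu\le1$. Their probabilities of no point differ by $O(\mu^2)$. Their one-point densities both equal the mean intensity times $1+O(\mu)$. Under either, two or more points have probability $O(\mu^2)$. So their total variation distance is $O(\mu^2)$.

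Now use cubes of side $h\asymp c_1n^{-2/(d+2)}$, with independent perturbations of $g_0$ of height $O(h^2)$. In each cube, the region where the intensities can differ has $\mu=O(nh^d)$. If the mean intensities agree, the overall total variation distance is

$$O(h^{-k}n^2h^{2d})=O(n^2h^{d+2}),$$

which is small when $c_1$ is small. It remains to match the mean intensities.

For (i), let $\vartheta$ be uniform on $[0,2\pi]$. Use the frontier $g_0+c_0h^2\chi(z)\cos\vartheta$ under the null, and $g_0+c_0h^2\chi(z)\cos(\vartheta+t)$ under the alternative. At each $u$ the two heights have the same law, so the mean intensities agree. For small $c_0$, all these frontiers are convex in $w$ and have bounded second derivatives. Each alternative has $\Delta\ge ch^2$.

For (ii), choose smooth, nonzero functions $\chi_1,\chi_2,\chi_3$ with values in $[0,1]$. Let $\chi_1$ and $\chi_2$ have compact support in $(0,1)^k$, with $\chi_1=1$ on the support of $\chi_2$. Let $\chi_3$ be supported in $[1/4,3/4]$, and let $\vartheta$ be uniform on $[0,1]$. Under the alternative, use intensity $4n$ and the frontier

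$$g=g_0+c_0h^2\{\chi_1(z)\vartheta+\eta\chi_2(z)^2\chi_3(\vartheta)t^2\}.$$

This is convex by the Hessian calculation following (6.11).

Under the null, omit the term in $\eta$. With $r=(v-g_0)/(c_0h^2)$, multiply the null intensity by

$$F(z,t,r)=r^{-1}\Pr\big(\vartheta+\eta\chi_2(z)^2\chi_3(\vartheta)t^2\le r\big)$$

for $0<r<1$, and by $F=1$ elsewhere. The mean intensities agree by construction.

For small $\eta$, the map inside the probability is a diffeomorphism of $[0,1]$ that is the identity outside $[1/4,3/4]$. Thus $F-1$ is smooth, and it vanishes unless $r\in[1/4,3/4]$ and $\chi_2(z)\ne0$. It and each of its derivatives in $(z,t,r)$ are $O(\eta)$. In the coordinates $(w,t,v)$, its Hölder norm of order $\beta$ is therefore $O(\eta h^{-2\beta})$.

Take $\eta=ch^{2\beta}$ with $c$ small. The normalized null densities then satisfy Assumption 2.2. By the law of large numbers over cubes, the alternatives have $\Delta\ge ch^{2+2\beta}$ with prior probability tending to one. The reduction to iid samples in Section 6.6 applies to both constructions. ∎

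## 7 Conclusions

For a convex technology, constant returns to scale on a window amounts to two scalar restrictions. With a sufficiently smooth positive density, these can be tested from the whole sample, at a precision set by the variance of the DEA error rather than its bias. Adding one quadratic statistic gives the separation rate $n^{-1/4-3/(2d)}$ over all convex frontiers on an interior window. This rate is minimax for $d\ge4$.

Theorems 3.1, 4.1 and 4.2 use only Assumptions 2.1, 2.2 and 4.1 and the stated conditions on $g$, not the meaning of $t$. Without the transformation (2.1), they give a test of whether a given input or output is irrelevant to a convex frontier.

Several questions remain. For $d=3$, the bounds differ by $(\log n)^{1/4}$. The least density smoothness that permits the rate $\rho_n$ is located only between roughly $d/16$ and $d$. Windows that reach the edge of the data are not covered. Finally, the results are asymptotic, and the finite-sample behavior of the test has not been examined.
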